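\documentclass[12pt]{article}

\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{axiom}[theorem]{Axiom}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\W}{\mathcal W}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}

\title{The Range of Set-Valued Rules under Responsive Dominance on Single-Dipped Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents have single-dipped preferences over $m$ alternatives on a line. They compare sets by responsive dominance, the incomplete order common to all responsive rankings of the nonempty subsets. Call a chosen alternative detached if unchosen alternatives lie on both sides of it. Among rules that choose $k$ alternatives, a family of sets is the range of a Pareto efficient and group-strategy-proof rule, for some number of agents, if and only if it contains every $k$-element set with no detached alternative and none with exactly one. For $k=1$ this is the classical endpoint restriction. Efficiency and individual strategy-proofness already determine $k$ nested committees. They admit the same sets as group-strategy-proofness when $k\le2$, and strictly more when $3\le k\le m-5$. If outcomes must be intervals of a fixed length, every strategy-proof rule has at most two outcomes. If their size is free, every nonempty set is chosen by some anonymous, efficient and group-strategy-proof rule.
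\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a public bad must be placed on a line, and that each agent has a worst location and gains as the facility moves away from it. On this \emph{single-dipped} domain, a strategy-proof rule has at most two outcomes. If the rule is also efficient, these are the two ends of the line (\citealp{barbera2012}; \citealp{manjunath2014}).

\citet{bbk2026} ask which outcomes survive when the rule chooses a set of locations and agents compare sets by \emph{responsive dominance}. A misreport then counts as profitable only if it is profitable under every responsive extension of the agent's preference. They characterize the strategy-proof rules under top-selection, an axiom that leaves three possible outcomes, on which dominance is complete. They leave open whether any endpoint restriction holds when the range is not fixed in this way, and whether incentives determine the objects on which committees vote. The difficulty is that dominance is incomplete, so an agent need not receive a best outcome among those she can obtain.

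This paper takes up both questions. Our main result concerns rules that choose a fixed number $k$ of alternatives. Call a chosen alternative \emph{detached} if there are unchosen alternatives both to its left and to its right. A \emph{tail set} has no detached alternative, and a \emph{lone set} has exactly one. Theorem~\ref{thm:range} identifies all ranges of efficient and group-strategy-proof rules: they are the families that contain every tail set and no lone set. For $k=1$, the tail sets are the endpoints and the lone sets are the interior points. The classical result thus extends in an unexpected form. One interior facility can never be placed apart from the ends, but two or more can be placed anywhere.

The proof identifies the committees. Efficiency and individual strategy-proofness give $k$ nested committees, one for each pair $x_j,x_{m-k+j}$ of alternatives, and their votes define a median tail set. A group-strategy-proof rule either selects this set or withdraws from both of its tails at once (Theorem~\ref{thm:committees}). If the committees coincide, as under majority voting, the rule must select the median at every profile (Corollary~\ref{cor:rigid}).

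For point-valued rules on this domain, individual and group strategy-proofness coincide. For efficient set-valued rules they admit the same outcomes when $k\le2$, but not when $3\le k\le m-5$ (Theorem~\ref{thm:individual}). Our list of outcomes under individual strategy-proofness is not complete for $k\ge3$. Section~\ref{sec:conclusion} names the lone sets that remain undecided.

We also settle the two environments of \citet{bbk2026}, and they turn out to be opposite extremes. With intervals of a fixed length, strategy-proofness alone allows at most two outcomes, so no interior interval is chosen by an efficient rule (Theorem~\ref{thm:interval}). Here it matters that responsiveness is imposed on all subsets. If it is imposed only on pairs of feasible intervals, as in their definition, interior intervals do survive (Remark~\ref{rem:local}). With sets of arbitrary size, no restriction remains: every nonempty set is chosen by some anonymous, efficient and group-strategy-proof rule (Theorem~\ref{thm:free}). The open question on the endpoint restriction therefore has a negative answer in that model.

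\paragraph{Related literature.} The point-valued theory is due to \citet{peremans1999}, \citet{barbera2012} and \citet{manjunath2014}. The closest paper is \citet{bbk2026}. Its interval theorem assumes unanimity and a common complete extension that is peak-consistent and rich. Its examples of interior outcomes concern a single profile. \citet{lahiri2019} locate two public bads under a lexicographic extension. \citet{klaus2020} and \citet{bhattacharya2024} study rules that choose intervals under single-peaked preferences.

The nested committees that we derive have the form introduced by \citet{moulin1980}, \citet{barbera1991} and \citet{barbera1993}. \citet{barbera2005} study committees under constraints, with complete separable or additive preferences. \citet{farace2026} represents all strategy-proof lotteries on a class of domains that includes ours. There the truthful outcome must dominate every outcome an agent can obtain, whereas here it need only be undominated.

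Incomplete comparisons of sets go back to \citet{gardenfors1976} and \citet{kelly1977}. On the unrestricted domain, choosing sets of a fixed size leads to dictatorship (\citealp{ozyurt2008}; \citealp{reffgen2011}). Like Reffgen, we use preferences whose best and second-best outcomes are unambiguous. Changing such reports one agent at a time is a standard device (see \citealp{sen2001}).

Section~\ref{sec:model} gives the model. Sections~\ref{sec:intervals}, \ref{sec:fixed} and~\ref{sec:free} treat intervals, sets of fixed size and sets of arbitrary size. Section~\ref{sec:conclusion} lists what remains open.

\section{Model}\label{sec:model}

The agents are $N=\{1,\ldots,n\}$, with $n\ge2$. The alternatives are $X=\{x_1<\cdots<x_m\}$, with $m\ge3$.

\begin{definition}[Single-dipped preference]
A strict linear order $P_i$ on $X$ is \textbf{single-dipped} if it can be listed from best to worst by repeatedly taking the leftmost or the rightmost alternative not yet listed. Its last alternative is the \emph{dip}.
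\end{definition}

Let $\mathcal D$ be the set of these preferences. An \emph{upper set} of $P_i$ consists of its $r$ best alternatives, for some $r\ge1$. A \textbf{rule} is a map $f:\mathcal D^n\to\mathcal A$, where $\mathcal A$ is a family of nonempty subsets of $X$, the feasible sets.

\begin{definition}[Responsive dominance]\label{def:dominance}
A \textbf{responsive extension} of $P_i$ is a strict linear order on all nonempty subsets of $X$ under which a set improves when
\begin{enumerate}[label=(\alph*),nosep]
\item one member is replaced by a better alternative;
\item an alternative better than all its members is added; or
\item its worst member is removed, leaving it nonempty.
\end{enumerate}
The set $A$ \textbf{dominates} $B$, written $A\succ_iB$, if every responsive extension ranks $A$ above $B$. We write $A\succeq_iB$ if $A\succ_iB$ or $A=B$.
\end{definition}

\begin{lemma}\label{lem:dominance}
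$A\succeq_iB$ if and only if, for every $r\le\min\{|A|,|B|\}$, the $r$th best member of $A$ is at least as good as the $r$th best member of $B$, and the same holds for the $r$th worst members.
\end{lemma}

\begin{proof}
The stated relation contains the improvements (a)--(c), and it is antisymmetric. To check transitivity, suppose it relates $A$ to $B$ and $B$ to $C$. Let $a_r,b_r,c_r$ be the ranks of the $r$th best members, rank $1$ being best, and let $r\le\min\{|A|,|C|\}$. If $r\le|B|$, then $a_r\le b_r\le c_r$. Otherwise $a_r\le a_{|A|}\le b_{|B|}\le c_{|B|}\le c_r$. Worst members are treated symmetrically. The relation is therefore a partial order whose linear extensions are all responsive. A partial order is the intersection of its linear extensions, so dominance implies the relation.

Conversely, suppose the relation holds. If $|A|\le|B|$, remove worst members from $B$ until the sizes agree, and then replace the remaining members by those of $A$, starting with the best. If $|A|>|B|$, replace $B$ in this way by the $|B|$ worst members of $A$, and then add the others, starting with the worst. Each change is one of (a)--(c).
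\end{proof}

For sets of equal size, the lemma says that
\begin{equation}\label{eq:count}
A\succeq_iB\iff|A\cap H|\ge|B\cap H|\ \text{ for every upper set $H$ of $P_i$}.
\end{equation}

\begin{axiom}[Pareto efficiency]
A rule is \textbf{efficient} if there are no $P$ and $B\in\mathcal A$ with $B\succ_if(P)$ for all $i\in N$.
\end{axiom}

\begin{axiom}[Strategy-proofness]
A nonempty coalition $S$ \emph{manipulates} $f$ at $P$ if some reports $P'_S$ give $f(P'_S,P_{-S})\succ_if(P)$ for all $i\in S$. The rule is \textbf{strategy-proof} if no single agent ever manipulates it, and \textbf{group-strategy-proof} if no coalition does.
\end{axiom}

Distinct sets are never indifferent, so nothing changes if only one member of $S$ is required to gain strictly and the others weakly. A rule is \textbf{anonymous} if permuting the agents does not change its outcome. A feasible set \textbf{survives} if, for some $n$, it is in the range of an efficient and strategy-proof rule.

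A rule that satisfies one of these axioms for fixed responsive extensions, common or not, also satisfies it for dominance. Every necessary condition below therefore holds for every choice of extensions.

\paragraph{Notation.} Let $L$ be the preference $x_1x_2\cdots x_m$, listed from the top, and let $R$ be its reverse. A profile is \emph{polarized} if everyone reports $L$ or $R$. By Lemma~\ref{lem:dominance},
\begin{equation}\label{eq:opposite}
A\succ_LB\iff B\succ_RA.
\end{equation}
Hence every set is efficient at a profile containing both $L$ and $R$, and a coalition containing both never manipulates.

\begin{lemma}[Switching]\label{lem:switch}
Let $f$ be strategy-proof. Suppose that, under $Q\in\mathcal D$, each member of a family $\mathcal B$ dominates each member of $\operatorname{range}(f)\setminus\mathcal B$. If the outcome is in $\mathcal B$, it stays in $\mathcal B$ when any agents switch their reports to $Q$.
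\end{lemma}

\begin{proof}
Switch one agent at a time. If the outcome left $\mathcal B$, the agent who had just switched to $Q$ could manipulate by switching back.
\end{proof}

\section{Fixed-length intervals}\label{sec:intervals}

Fix $1\le\ell<m$. The feasible sets are $I_j=\{x_j,\ldots,x_{j+\ell-1}\}$ for $1\le j\le M=m-\ell+1$. Under $L$ they are ranked $I_1\succ\cdots\succ I_M$, and under $R$ in reverse. Part~(i) of the next lemma follows \citet{bbk2026}. Part~(ii) supplies comparisons across the dip.

\begin{lemma}\label{lem:intervals}
Let $1\le s<t\le M$.
\begin{enumerate}[label=(\roman*)]
\item If $s<j<t$, every agent has $I_s\succ_iI_j$ or $I_t\succ_iI_j$.
\item There are $Q,Q'\in\mathcal D$ such that, for all $s<j<t$,
\[
I_s\succ_QI_t\succ_QI_j\qquad\text{and}\qquad I_t\succ_{Q'}I_s\succ_{Q'}I_j.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Adjacent intervals are comparable, with $I_{r+1}\succ_iI_r$ exactly when $x_{r+\ell}P_ix_r$. In that case the agent lists $x_{r+\ell}$ from the right before she lists $x_r$. She then also prefers $x_{r+\ell+1}$, if it exists, to $x_{r+1}$. So once the sequence of intervals starts to improve, it keeps improving.

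(ii) Write $I_s\setminus I_t=\{u_1<\cdots<u_d\}$ and $I_t\setminus I_s=\{w_1>\cdots>w_d\}$, where $d\le t-s$. Let $Q$ list first the alternatives left of $u_1$ or right of $w_1$, then $u_1,w_1,\ldots,u_d,w_d$, and then the rest. Then $I_s\succ_QI_t$.

Consider an upper set that ends in the alternating part, with $e$ of the $u$'s and $e'\in\{e-1,e\}$ of the $w$'s. It contains $e'$ members of $I_t$. The number of members of $I_j$ it contains is at most
\[
\max\{0,e-(j-s)\}+\max\{0,e'-(t-j)\}\le e'.
\]
Earlier upper sets meet neither interval. For later ones there are two cases. If $I_s$ and $I_t$ are disjoint, all of $I_t$ has already been listed. Otherwise the remaining alternatives form $I_s\cap I_t$ and belong to both $I_t$ and $I_j$. Thus $I_t\succ_QI_j$ by \eqref{eq:count}. For $Q'$, start the alternation with $w_1$.
\end{proof}

\begin{theorem}[Interval rules]\label{thm:interval}
Every strategy-proof rule with values in $\{I_1,\ldots,I_M\}$ has at most two outcomes. If it is efficient, its range is $\{I_1,I_M\}$.
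\end{theorem}

\begin{proof}
Let $I_s$ and $I_t$ be the leftmost and rightmost intervals in the range. Call any other member of the range a \emph{middle} outcome, and suppose $f(P)$ is one.

By Lemma~\ref{lem:intervals}(i), no agent can obtain both $I_s$ and $I_t$ by changing her report at $P$. If she cannot obtain $I_s$, let her switch to $L$. The outcome cannot move right, so it remains a middle outcome. Otherwise let her switch to $R$, with the same conclusion. After doing this for each agent, we have a coalition $S$ for which $f(L_S,R_{-S})$ is a middle outcome.

Take $Q,Q'$ from Lemma~\ref{lem:intervals}(ii) and apply Lemma~\ref{lem:switch} repeatedly. When everyone reports $L$, the outcome is $I_s$. Hence $f(L_S,Q'_{-S})\in\{I_s,I_t\}$. It is not $I_t$, since it would then remain $I_t$ when the agents outside $S$ switch to $R$. So it is $I_s$, and therefore $f(Q_S,Q'_{-S})=I_s$. The symmetric argument, starting from the profile where everyone reports $R$, gives $f(Q_S,Q'_{-S})=I_t$. This is a contradiction.

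Finally, an efficient rule selects $I_1$ when all report $L$, and $I_M$ when all report $R$.
\end{proof}

\begin{remark}[Responsiveness on feasible pairs only]\label{rem:local}
\citet{bbk2026} impose (a)--(c) only when both sets are feasible. In Sections~\ref{sec:fixed} and~\ref{sec:free} this gives the same dominance relation as ours, because the changes used in the proof of Lemma~\ref{lem:dominance} stay feasible. For intervals it gives a smaller relation. An agent with preference $x_1x_4x_2x_3$ could then rank $\{x_3,x_4\}$ above $\{x_1,x_2\}$, although she prefers $x_1$ to $x_4$ and $x_2$ to $x_3$.

Under that smaller relation every interior interval $I_h$ survives. If $I_{\delta_i}$ is agent $i$'s worst interval, then $I_j$ dominates $I_{j'}$ exactly when $j<j'\le\delta_i$ or $\delta_i\le j'<j$. Select $I_1$ if no $\delta_i$ is below $h$. Select $I_M$ if some $\delta_i$ is below $h$ and none is above. Otherwise select $I_h$. A selected extreme interval is undominated for everyone. When $I_h$ is selected, an agent with $\delta_i>h$ prefers only intervals to its left and can obtain none of them. The case $\delta_i<h$ is symmetric, and an agent with $\delta_i=h$ cannot change the outcome. The rule is thus efficient and strategy-proof for the smaller relation. By Theorem~\ref{thm:interval}, the survival of interior intervals is due entirely to the omitted comparisons.
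\end{remark}

\section{Sets of fixed size}\label{sec:fixed}

Fix $1\le k<m$ and let all $k$-element sets be feasible. For such a set $A$, let $\lambda(A)$ be the number of consecutive alternatives it contains at the left end of the line, and $\rho(A)$ the number at the right end. Its other $k-\lambda(A)-\rho(A)$ members are \textbf{detached}. The set is \textbf{lone} if it has exactly one detached member. The sets with none are the \textbf{tail sets}
\[
T_j=\{x_1,\ldots,x_j\}\cup\{x_{m-k+j+1},\ldots,x_m\},\qquad 0\le j\le k.
\]
An agent's $k$ best alternatives form a tail set $T_{t_i}$, which dominates every other feasible set. We call $t_i$ her \emph{index}. Thus $L$ has index $k$ and $R$ has index $0$. An efficient rule selects $T_j$ whenever all indices equal $j$.

\begin{lemma}\label{lem:compare}
Let $A\ne T_j$.
\begin{enumerate}[label=(\roman*)]
\item $T_j\succ_iA$ if $t_i\ge j$ and $\rho(A)\ge k-j$, or if $t_i\le j$ and $\lambda(A)\ge j$.
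\item Suppose $A\succ_iT_j$. If $t_i\ge j$, then $\lambda(A)\ge j$. If $t_i\le j$, then $\rho(A)\ge k-j$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, take $t_i\ge j$. When the agent lists $x_j$, she has taken at most $k-t_i\le k-j$ alternatives from the right. So there is an upper set $H_0$ with $\{x_1,\ldots,x_j\}\subseteq H_0\subseteq T_j$; for $j=0$ put $H_0=\emptyset$. Any set dominating $T_j$ contains $H_0$, which proves (ii).

For (i), use \eqref{eq:count}. An upper set within $H_0$ lies within $T_j$. Any larger upper set contains $x_1,\ldots,x_j$, and the other $k-j$ members of $T_j$ also belong to $A$.
\end{proof}

In particular, preferences over the tail sets are single-peaked:
\begin{equation}\label{eq:peaked}
j'<j\le t_i\quad\text{or}\quad t_i\le j<j'\qquad\Longrightarrow\qquad T_j\succ_iT_{j'}.
\end{equation}

\subsection{The committees}

A \textbf{committee} is a family of coalitions that contains $N$, omits $\emptyset$, and is closed under enlargement. Given committees $\W_1\supseteq\cdots\supseteq\W_k$, put
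\[
N_j(P)=\{i:t_i\ge j\},\qquad \mu(P)=\bigl|\{j:N_j(P)\in\W_j\}\bigr|.
\]
Because the committees are nested, $N_j(P)\in\W_j$ exactly when $j\le\mu(P)$. Also $\min_it_i\le\mu(P)\le\max_it_i$. The \textbf{median rule} of these committees selects $T_{\mu(P)}$. In it, $\W_j$ decides between $x_j$ and $x_{m-k+j}$.

\begin{definition}[Retreat]
A set $A$ is a \textbf{retreat} from $T_j$ if $\lambda(A)<j$ and $\rho(A)<k-j$.
\end{definition}

A retreat has at least two detached members. Conversely, a set $A$ with at least two detached members is a retreat from $T_{\lambda(A)+1}$.

We now extract committees from an efficient and strategy-proof rule $f$. For $1\le j\le k$, fix two preferences that list $T_{j-1}\cap T_j$ first. The preference $Q_j^\up$ continues with $x_j,x_{m-k+j}$, and $Q_j^\dn$ continues with $x_{m-k+j},x_j$. Their indices are $j$ and $j-1$. Under either preference, $T_{j-1}$ and $T_j$ both dominate all other feasible sets. Let
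\[
\W_j=\bigl\{S: f\text{ selects $T_j$ when $S$ reports $Q_j^\up$ and $N\setminus S$ reports $Q_j^\dn$}\bigr\}.
\]
By efficiency and Lemma~\ref{lem:switch}, $\W_j$ is a committee. We call $\W_1,\ldots,\W_k$ the \emph{committees of $f$}.

\begin{lemma}\label{lem:votes}
Let $f$ be efficient and strategy-proof.
\begin{enumerate}[label=(\roman*)]
\item Let $1\le j\le k$. If $f(P)=T_j$, then $N_j(P)\in\W_j$. If $f(P)=T_{j-1}$, then $N_j(P)\notin\W_j$.
\item $\W_1\supseteq\cdots\supseteq\W_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose $f(P)=T_j$. The outcome is unchanged when $N_j(P)$ switches to $Q_j^\up$. Now switch the other agents to $Q_j^\dn$ one at a time. Each switch gives $T_j$ or $T_{j-1}$, and the latter would be a manipulation by \eqref{eq:peaked}. Hence $N_j(P)\in\W_j$. The second claim is symmetric.

(ii) Suppose $S\in\W_{j+1}\setminus\W_j$. Let $S$ report $Q_{j+1}^\up$ and let the others report $Q_j^\dn$. Everyone ranks $T_j$ second, so by efficiency the outcome is $T_{j-1}$, $T_j$ or $T_{j+1}$.

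If it is $T_j$ or $T_{j+1}$, it stays in this pair when $S$ switches to $Q_{j+1}^\dn$. At the new profile $N_j=S$ and $N_{j+1}=\emptyset$, so (i) excludes both sets. If it is $T_{j-1}$, it stays in $\{T_{j-1},T_j\}$ when $N\setminus S$ switches to $Q_j^\up$. Then $N_j=N$ and $N_{j+1}=S$, and (i) again excludes both.
\end{proof}

\begin{theorem}[Committees]\label{thm:committees}
Let $f$ be efficient and strategy-proof. Fix a profile $P$, and let $\mu=\mu(P)$ be computed from the committees of $f$.
\begin{enumerate}[label=(\roman*)]
\item If $f(P)$ is a tail set, it is $T_\mu$. An agent who can obtain some tail set by changing her report can obtain $T_\mu$.
\item The agents with $t_i<\mu$ jointly obtain $T_\mu$ by reporting index $\mu$. So do the agents with $t_i>\mu$. In particular, $f(P)=T_\mu$ if either group is empty.
\item If $f$ is group-strategy-proof, then $f(P)$ is $T_\mu$ or a retreat from $T_\mu$.
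\end{enumerate}
\end{theorem}

\begin{proof}
(i) The first claim follows from Lemma~\ref{lem:votes}. Suppose an agent can obtain $T_j$ with $j<\mu$. If she reports $Q_{j+1}^\up$, the outcome is $T_j$ or $T_{j+1}$. The agents reporting an index of at least $j+1$ then include $N_{j+1}(P)\in\W_{j+1}$, so the outcome is $T_{j+1}$. Repeat until $T_\mu$ is reached. The case $j>\mu$ is symmetric.

(ii) We show, for $s=k,k-1,\ldots,\mu$, that the outcome is $T_s$ when all agents with $t_i\le s$ report index $s$ and the others are truthful. By Lemma~\ref{lem:switch}, it is enough to check one such profile for each $s$. For $s=k$ this is efficiency.

Let $\mu\le s<k$. Start from a profile for $s+1$ in which the agents with $t_i=s+1$ are truthful. Switch the agents with $t_i\le s$ to $Q_{s+1}^\dn$. The outcome is $T_s$ or $T_{s+1}$. Since $N_{s+1}(P)\notin\W_{s+1}$, Lemma~\ref{lem:votes}(i) makes it $T_s$. Taking $s=\mu$, with the agents of index $\mu$ truthful, proves the first claim. The second is symmetric.

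(iii) Let $A=f(P)\ne T_\mu$. By (ii), both groups are nonempty and each can obtain $T_\mu$. If $\lambda(A)\ge\mu$, the first group manipulates, by Lemma~\ref{lem:compare}(i). If $\rho(A)\ge k-\mu$, the second does.
\end{proof}

\subsection{Group-strategy-proof rules}

Theorem~\ref{thm:committees} leaves retreats as the only possible departures from a median rule. The next lemma shows that a retreat never attracts a coalition away from the median, and that agents with preference $L$ or $R$ do not gain by leaving it.

\begin{lemma}\label{lem:safe}
Fix nested committees. Let $P'=(P'_S,P_{-S})$ with $S\neq\emptyset$, and write $\mu=\mu(P)$ and $\mu'=\mu(P')$. All comparisons use the preferences in $P$.
\begin{enumerate}[label=(\roman*)]
\item No feasible set dominates $T_\mu$ for all agents.
\item If $B$ is $T_{\mu'}$ or a retreat from it, then $B$ does not dominate $T_\mu$ for all members of $S$.
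\item If every member of $S$ has preference $L$ or $R$, and $A$ is a retreat from $T_\mu$, then $T_{\mu'}$ does not dominate $A$ for all members of $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose a set $B$ dominates $T_\mu$ for an agent with $t_i\ge\mu$ and for an agent with $t_i\le\mu$. Lemma~\ref{lem:compare}(ii) then gives $B=T_\mu$, which is impossible. This proves (i).

It also shows that, if (ii) fails, all members of $S$ lie strictly on one side of $\mu$, say above it. Then $N_{\mu+1}(P')\subseteq N_{\mu+1}(P)$, so $\mu'\le\mu$. Hence $\mu\le\lambda(B)\le\mu'\le\mu$, where the first inequality is Lemma~\ref{lem:compare}(ii). Equality throughout forces $B=T_\mu$, a contradiction.

If (iii) fails, all members have the same preference by \eqref{eq:opposite}, say $L$. Then $\mu'\le\mu$, so $T_\mu\succeq_LT_{\mu'}\succ_LA$. Thus $A\succ_RT_\mu$, and Lemma~\ref{lem:compare}(ii) gives $\rho(A)\ge k-\mu$. So $A$ is not a retreat.
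\end{proof}

\begin{theorem}[Characterization of ranges]\label{thm:range}
Let $1\le k<m$ and let all $k$-element sets be feasible.
\begin{enumerate}[label=(\roman*)]
\item For each $n\ge2$, a set is selected by some efficient and group-strategy-proof rule if and only if it is not lone.
\item A family $\mathcal B$ is the range of an efficient and group-strategy-proof rule, for some $n$, if and only if it contains every tail set and no lone set. Any $n\ge\max\{2,|\mathcal B|-1\}$ will do.
\end{enumerate}
In both parts the rule can be taken to be anonymous.
\end{theorem}

\begin{proof}
Efficiency puts every tail set in the range, and Theorem~\ref{thm:committees}(iii) excludes lone sets.

For the converse, write $A<_{\rm lex}B$ if the leftmost alternative on which the sets differ belongs to $B$. This is a linear order, and $B\succ_LA$ implies $A<_{\rm lex}B$. Take any sequence
\[
T_0=A_0\le_{\rm lex}A_1\le_{\rm lex}\cdots\le_{\rm lex}A_n=T_k
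\]
of sets that are not lone. Put $\nu(A)=\lambda(A)$ if $A$ is a tail set, and $\nu(A)=\lambda(A)+1$ otherwise. Each $A_s$ is $T_{\nu(A_s)}$ or a retreat from it. The function $\lambda$ is nondecreasing in $<_{\rm lex}$, and $T_j$ is the least set with $\lambda=j$. Hence $\nu(A_s)$ is nondecreasing in $s$, and
\[
\W_j=\{S:\nu(A_{|S|})\ge j\}
\]
defines nested committees. At a polarized profile where $s$ agents report $L$, we have $\mu=\nu(A_s)$. Let $f$ select $A_s$ at such a profile, and $T_{\mu(P)}$ at every other profile $P$.

The rule is anonymous. It is efficient by Lemma~\ref{lem:safe}(i), since retreats are selected only when both $L$ and $R$ are present. By Lemma~\ref{lem:safe}(ii), no coalition manipulates at a profile whose outcome is a tail set. By Lemma~\ref{lem:safe}(iii), none gains by moving from a retreat to a tail set. A move from one retreat to another is a move between polarized profiles, and by \eqref{eq:opposite} the coalition must consist of agents with the same preference. Agents with preference $L$ cannot raise $s$, and so cannot raise the outcome in $<_{\rm lex}$. Agents with preference $R$ cannot lower it. Neither gains, so $f$ is group-strategy-proof.

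The range of $f$ consists of the tail sets and the sets $A_s$. For (i), take $A_1=\cdots=A_{n-1}$ to be the given set. For (ii), list $\mathcal B$ in increasing order, repeating $T_k$ if necessary.
\end{proof}

\begin{example}[Two facilities]\label{ex:two}
Let $k=2$ and $m=6$. Select the agents' common best pair if they have one. Select $\{x_3,x_4\}$ at a polarized profile with both $L$ and $R$ present, and $\{x_1,x_6\}$ at all remaining profiles. This rule is anonymous, efficient and group-strategy-proof. No efficient and group-strategy-proof rule ever selects $\{x_1,x_4\}$.
\end{example}

\begin{corollary}[When the committees determine the rule]\label{cor:rigid}
An efficient and strategy-proof rule with $\W_1=\cdots=\W_k$ is the median rule of its committees. If $k\le m-2$, any nested committees that are not all equal belong to an efficient and group-strategy-proof rule other than their median rule.
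\end{corollary}

\begin{proof}
Suppose the committees all equal $\W$, and fix $P$ with $\mu=\mu(P)$. We show, for $s=0,\ldots,\mu$, that the outcome is $T_s$ when the agents with $s\le t_i\le\mu$ report index $s$ and the others are truthful. For $s=0$, the agents reporting a positive index form the coalition $\{i:t_i>\mu\}\notin\W$, so Theorem~\ref{thm:committees}(ii) gives $T_0$. To pass from $s$ to $s+1$, let the agents with $t_i=s$ be truthful and switch those with $s<t_i\le\mu$ to $Q_{s+1}^\up$. The outcome is $T_s$ or $T_{s+1}$, and $N_{s+1}(P)\in\W$ excludes $T_s$. The case $s=\mu$ gives $f(P)=T_\mu$.

For the second claim, take $S\in\W_j\setminus\W_{j+1}$. Change the median rule only at $(L_S,R_{-S})$, where $\mu=j$, by selecting a set that contains neither endpoint. This is a retreat from $T_j$, so Lemma~\ref{lem:safe} applies. The profile has indices $0$ and $k\ge2$, so it is not among those that define the committees.
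\end{proof}

For example, let $n$ be odd, and require the rule to select any set that is best for a strict majority. Then the only efficient and strategy-proof rule selects the tail set with the median index.

\begin{remark}[Single-peaked preferences]
By \eqref{eq:count}, $A$ dominates $B$ under $P_i$ exactly when $X\setminus A$ dominates $X\setminus B$ under the reversed preference. The results of this section therefore also apply to choosing a fixed number of public goods under single-peaked preferences. There, a set is selected by some efficient and group-strategy-proof rule if and only if it is not an interval with exactly one interior alternative removed.
\end{remark}

\subsection{Individual strategy-proofness}

The exclusion of lone sets in Theorem~\ref{thm:committees}(iii) uses a joint deviation. With complete preferences, such a deviation can often be carried out one agent at a time. Here the intermediate outcomes may be incomparable, and the conclusion changes.

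A lone set leaves a block of $u\ge1$ unchosen alternatives to the left of its detached member and a block of $v\ge1$ to the right. Call $u$ and $v$ its \emph{gaps}; they sum to $m-k$.

\begin{theorem}[Lone sets]\label{thm:individual}
Let $A$ be a lone set.
\begin{enumerate}[label=(\roman*)]
\item If $k\le2$, or if a gap of $A$ equals $1$, then $A$ does not survive.
\item If $A$ contains both endpoints, both gaps are at least $2$, and $m-k\ge5$, then $A$ survives, with any $n\ge4$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $f$ be efficient and strategy-proof. By Theorem~\ref{thm:committees}(ii), an outcome that is not a tail set requires agents strictly on both sides of $\mu$. This settles $k=1$.

Suppose next that $f$ selects $A$ and that a gap equals $1$, say the left one. With $a=\lambda(A)$, the detached member is $x_{a+2}$. Let $Q$ list the other members of $A$ first, followed by $x_{a+1},x_{a+2}$. Under $Q$, the set $T_{a+1}$ is best and $A$ dominates all the rest. Among profiles with outcome $A$, choose one where the most agents report $Q$. By Lemma~\ref{lem:switch}, any other agent obtains $T_{a+1}$ by switching to $Q$. She can therefore obtain $T_\mu$, by Theorem~\ref{thm:committees}(i).

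If $\mu\ge a+1$, take an agent with $t_i>\mu$, and note that $\rho(A)=k-1-a\ge k-\mu$. If $\mu\le a$, take an agent with $t_i<\mu$, and note that $\lambda(A)\ge\mu$. In either case she does not report $Q$, and she manipulates by Lemma~\ref{lem:compare}(i).

Finally let $k=2$. By symmetry, suppose $f$ selects a lone set containing $x_m$. Among all profiles where this happens, choose one with the fewest agents of index $2$, and write the outcome as $\{x_h,x_m\}$. Here $\mu=1$ and some agent has index $2$. The alternatives that an agent prefers to $x_m$ form an initial segment of the line. Let $i$ be an agent for whom this segment is longest, so that $t_i=2$. Let $B$ be the outcome when she switches to $Q=x_mx_1x_2\cdots x_{m-1}$.

The set $B$ is not a tail set, since she could then obtain $T_1$, which dominates $\{x_h,x_m\}$ for her. By the choice of profile, it follows that $x_m\notin B$. Write $B=\{y,z\}$ with $y<z$. It is not dominated by $\{x_h,x_m\}$ under $Q$, so $z<x_h$. If $zP_ix_m$, then $i$ prefers both $y$ and $z$ to both $x_h$ and $x_m$, and her switch is a manipulation. Otherwise, by the choice of $i$, every agent prefers $x_m$ to $z$. Then $\{y,x_m\}$ dominates $B$ for everyone at the new profile, contrary to efficiency.

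(ii) Here $k\ge3$. By symmetry, assume $u\ge2$ and $v\ge3$. Let $x_h$ be the detached member and put
\begin{align*}
B^-&=\bigl(A\setminus\{x_1,x_h\}\bigr)\cup\{x_{h-2},x_{h-1}\},\\
B^+&=\bigl(A\setminus\{x_1,x_h,x_m\}\bigr)\cup\{x_{h+1},x_{h+2},x_{h+3}\}.
\end{align*}
These sets have three properties.

First, both are retreats from $T_1$. Both have $\lambda=0$, while $\rho(B^-)=\rho(A)\le k-2$ and $\rho(B^+)=0$.

Second, neither dominates $A$ under $L$ or $R$. Both omit $x_1$, the set $B^+$ omits $x_m$, and $B^-$ has fewer members than $A$ in $\{x_h,\ldots,x_m\}$.

Third, under no preference $Q$ does $A$ dominate both. By \eqref{eq:count}, $A\succ_QB$ requires the worst alternative on which the sets differ to belong to $B$. If the dip is at or to the right of $x_h$, all of $B^-\setminus A$ is better than $x_h$. Otherwise all of $B^+\setminus A$ is. By transitivity, we can therefore choose $B(Q)\in\{B^-,B^+\}$ that is undominated in $\{A,B^-,B^+\}$ under $Q$.

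Let $\W_1$ consist of all nonempty coalitions, and let $\W_j=\{N\}$ for $j\ge2$. Fix a polarized profile $P^*$ with at least two reports $L$ and two reports $R$. Define
\[
f(P)=\begin{cases}
A&\text{if }P=P^*,\\
B(P_i)&\text{if $P$ differs from $P^*$ in the report of agent $i$ alone},\\
T_{\mu(P)}&\text{otherwise}.
\end{cases}
\]
In the first two cases both $L$ and $R$ are present, so $\mu=1$ and the outcome is efficient. In the third case it is efficient by Lemma~\ref{lem:safe}(i).

No agent manipulates at $P^*$, by the second property. In the second case, agent $i$ can obtain only $A$, $B^-$ or $B^+$, so she does not manipulate. Any other agent has preference $L$ or $R$, and her misreport leads to the third case, so Lemma~\ref{lem:safe}(iii) applies. From the third case no single agent can reach $P^*$, so Lemma~\ref{lem:safe}(ii) applies.
\end{proof}

Sets as in part~(ii) exist whenever $3\le k\le m-5$. With $m=8$ and $k=3$, for instance, $\{x_1,x_4,x_8\}$ is selected by an efficient and strategy-proof rule, but by no efficient and group-strategy-proof rule.

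\section{Sets of arbitrary size}\label{sec:free}

Now let every nonempty subset of $X$ be feasible. We need two consequences of Lemma~\ref{lem:dominance}.

\begin{lemma}\label{lem:free}
Suppose $B\succ_iA$.
\begin{enumerate}[label=(\roman*)]
\item If $A$ contains the agent's best alternative, then so does $B$, and $|B|\le|A|$.
\item If $A$ is an upper set of $P_i$, then $B$ is a smaller upper set.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first claim follows by comparing best members. If $|B|>|A|$, the $|A|$th worst member of $B$ is not its best, so it is worse than the $|A|$th worst member of $A$. (ii) By (i), $|B|\le|A|$, and the $r$th best member of $B$ must have rank at most $r$.
\end{proof}

Call a set a \emph{mixed pair} if it consists of one endpoint and one interior alternative.

\begin{theorem}[No endpoint restriction]\label{thm:free}
Let all nonempty sets be feasible. For each $n\ge2$, every nonempty set is selected by some anonymous, efficient and group-strategy-proof rule. If $n\ge2^m$, a single such rule selects all nonempty sets other than the mixed pairs.
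\end{theorem}

\begin{proof}
\emph{Sets other than mixed pairs.} Let $E=\{x_1,x_m\}$. Call a set \emph{neutral} if it is not $\{x_1\}$, $\{x_m\}$ or a mixed pair. By Lemma~\ref{lem:free}(i), no neutral set dominates $E$ for any agent. By \eqref{eq:opposite}, $E$ then dominates no neutral set under $L$ or $R$.

Take $A_0=\{x_m\}$, $A_n=\{x_1\}$, and any neutral sets $A_1,\ldots,A_{n-1}$, arranged in weakly increasing order under some responsive extension of $L$. Select $A_s$ at a polarized profile with $s$ reports $L$. At any other profile, select the set of reported best alternatives.

If all agents have the same best alternative, they all receive their best set. Otherwise the outcome is neutral, and it is efficient: either both $L$ and $R$ are present, or the outcome is $E$ and Lemma~\ref{lem:free}(i) applies. A move from there to $\{x_1\}$ needs every agent whose best alternative is $x_m$. Such an agent loses, since either the outcome is $E$ or her preference is $R$. Moves to $\{x_m\}$ are symmetric. By the first paragraph, a move between neutral outcomes can be profitable only if both profiles are polarized. In that case agents with preference $L$ cannot raise $s$, and agents with preference $R$ cannot lower it. So the rule is group-strategy-proof. If $n\ge2^m$, the sequence can include all neutral sets.

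\emph{Mixed pairs.} By symmetry, consider $\{x_1,y\}$ with $y$ interior. Call an agent \emph{left} if she prefers $y$ to $x_m$, and \emph{right} if she prefers $y$ to $x_1$. The alternatives that a left agent prefers to $y$ are exactly those to its left, and symmetrically for a right agent. Let $C(P)$ be the smallest set that is an upper set for every agent. Define
\[
f(P)=\begin{cases}
\{x_1,y\}&\text{if there are both a left agent and a right agent},\\
\{x_1\}&\text{if there is no right agent and someone ranks $x_1$ first},\\
C(P)&\text{otherwise}.
\end{cases}
\]
In the last case there is no left agent, and $x_m\in C(P)$.

Suppose the outcome is $\{x_1,y\}$. A left agent prefers only $\{x_1\}$ and the pairs $\{x_1,z\}$ with $z<y$. A right agent prefers none of these, so the outcome is efficient. A manipulating coalition must be moving to $\{x_1\}$. Indeed, this is the only set in the range that a left member prefers, and it is the only other outcome available while a left agent stays truthful. But that move needs all the right agents, who lose.

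Suppose the outcome is $\{x_1\}$. Some agent receives her best set, so the outcome is efficient and she joins no manipulation. While she is truthful, every other attainable outcome contains $y$. All agents prefer $x_1$ to $y$, so no such set dominates $\{x_1\}$.

Suppose the outcome is $C(P)$. It is efficient by Lemma~\ref{lem:free}(ii). A manipulation to $P'$ must produce a smaller set that is an upper set for all members of the coalition. This set is not $C(P')$, since that is an upper set for the non-members too. It is not $\{x_1,y\}$, since there is no left agent. If it were $\{x_1\}$, the members would rank $x_1$ first. There would then be a right agent at $P$, outside the coalition, and she prevents that outcome.
\end{proof}

Thus the top-selection axiom of \citet{bbk2026} does not follow from anonymity, efficiency and group-strategy-proofness together. These three axioms exclude no set at all.

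\section{Concluding remarks}\label{sec:conclusion}

Under responsive dominance, what remains of the endpoint restriction depends on the feasible sets. It holds in full for intervals of a fixed length, and it disappears when the size of the outcome is free. For sets of a fixed size, efficiency and group-strategy-proofness exclude exactly the lone sets, and the objects of the committees are the $k$ pairs $x_j,x_{m-k+j}$.

Two questions remain open. Under individual strategy-proofness, our results decide the survival of every $k$-element set except some lone sets with $k\ge3$ and both gaps at least $2$: those that omit an endpoint, and those whose gaps both equal $2$. Also, Theorem~\ref{thm:range} characterizes ranges and not rules. When the committees differ, a description of all group-strategy-proof rules would have to say how retreats at different profiles can be combined.

\end{document}
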